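# Sharp Lower Bounds for the Sensitivity Error of Transversal Approximations in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—At a strongly proper optimum of a multiobjective linear program, a dual solution gives the exact sensitivity. We determine what remains of this property after a passage to the limit. A program with $m+1$ objectives, $k$ right-hand side parameters and a $C^2$ scalarized value function is approximated by finite programs that are *transversal*, as happens whenever their constraint matrices have no singular square submatrix. The mean square error of the sensitivities given by their dual solutions then tends to the product of the curvatures of the value function in the weights and in the right-hand side. If the second curvature never vanishes, this limit is zero exactly when the limiting optima are strongly proper. If both curvatures are definite, the supremum of the normalized error is asymptotically at least a constant $\gamma\in[\sqrt{mk/2},\sqrt{mk}]$, given by the largest zero of a Jacobi polynomial. For every such program the constant is sharp, locally, among uniformly bounded errors and up to sets of vanishing measure.

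**Keywords**—Multiobjective linear programming, Duality, Strongly proper optimum, Sensitivity, Discretization, Jacobi polynomials.

## 1. INTRODUCTION

This paper asks whether the dual description of sensitivity at strongly proper optima can be extended, by approximation, to the other Pareto optima of a linear program.

A dual solution of a scalar program has two useful properties. It measures the sensitivity of the optimal value, and it is stable: if the value functions of a sequence of programs converge to a differentiable limit, their subgradients converge as well [1]. Isermann [2] introduced matrix dual solutions for the multiobjective case, and Balbás and Jiménez [3] related such solutions to the primal sensitivity through a formula with a correction term. Balbás, Jiménez and Heras [4] showed that the correction disappears at the *strongly proper optima*, which become coordinatewise minima after an invertible positive transformation $T$ of the objectives. In a finite program, almost every choice of weights and right-hand side leads to such an optimum. It is therefore tempting to discretize an infinite program, apply [4], and pass to the limit.

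We show that this procedure commits an error that does not depend on the discretization. Suppose that the scalarized value function $V(\lambda,z)$ is $C^2$ and that the approximations are transversal, a generic condition defined in Section 2. Then the mean square error tends to $\operatorname{tr}(-\nabla^2_\lambda V)\operatorname{tr}(\nabla_z^2V)$. Wherever $\nabla_z^2V\ne0$, the procedure thus converges in mean square for the strongly proper optima and for no larger class. When both Hessians are definite, we also find the least threshold that a uniformly bounded normalized error can respect outside sets of vanishing measure. Examples show that transversality cannot be dropped and that the exponent two cannot be lowered.

With a single constraint, the variance formula reduces to a computation over the marginal items, like the covariance formulas of Veiga and Weyl [5]. Our general argument rests on the weak continuity of minors, applied to the resolvent of a monotone map as in Alberti and Ambrosio [6]. The closest geometric results are those of Bernig, Fu and Solanes [7] and Wannerer [8], on weighted sums over the faces of a polytope that extend to curvature measures. Theorem 3 is a version of that continuity principle for value functions. Our contributions are its consequences for dual solutions and the construction that proves the bound sharp.

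The cone that governs the bound appears in the work of Blekherman, Dey, Shu and Sun [9] on matrices with positive semidefinite $k\times k$ principal submatrices. Their results imply that cubic grids do not reach our constant in general (Section 5). We reach it by combining laminates [10] with the trace vectors of Pereira [11]. Extreme zeros of averaged characteristic polynomials, including Jacobi polynomials, are used for a different purpose by Marcus, Spielman and Srivastava [12].

Section 2 describes the dual solutions of finite programs. Section 3 computes their limiting behaviour. Section 4 proves the lower bound and its sharpness, and Section 5 works out two examples.

## 2. STRONGLY PROPER OPTIMA IN FINITE PROGRAMS

Let $X$ and $Z$ be ordered Banach spaces, let $m,k\ge1$, and put $d=m+k$. Let $f=(f_0,\bar f):X\to\mathbb R\times\mathbb R^m$, $g:X\to Z$ and $E:\mathbb R^k\to Z$ be linear and continuous. Program (P) is

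$$\min f(x),\qquad x\in F_z=\{x\in X^+: g(x)\le z_0+Ez\}.$$

Equations are regarded as pairs of inequalities. The program is *finite* if $X$ and $Z$ are coordinate spaces of finite dimension with their usual orders.

Following [4], $x_0\in F_z$ is a *strongly proper $T$-optimum* if $T$ is an invertible matrix with nonnegative entries and $Tf(x_0)\le Tf(x)$ for all $x\in F_z$. An *associated dual solution* is a pair $(T,G)$, with $G:Z\to\mathbb R^{m+1}$ linear and continuous, such that

$$TG\ge0,\qquad TGg\ge -Tf,\qquad f(x_0)=-G(z_0+Ez).$$

We put

$$V(\lambda,z)=\inf_{x\in F_z}\{f_0(x)+\lambda\cdot\bar f(x)\},\qquad u(y,z)=\inf\{f_0(x):x\in F_z,\ \bar f(x)=y\}.$$

The first problem is the *scalarized program*. The function $u$ is convex, $V$ is concave in $\lambda$ and convex in $z$, and $V(\lambda,z)=\inf_y\{u(y,z)+\lambda\cdot y\}$. We assume that $V$ is finite on a product $\Omega=\Omega_1\times\Omega_2$ of nonempty open convex sets, with $\Omega_1\subset(0,\infty)^m$.

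For the rest of this section (P) is finite, so $u$ is a proper polyhedral function on $\mathbb R^d$. Its *cells* are the nonempty sets on which it agrees with an affine minorant. For an $m\times k$ matrix $S$, write

$$[S]=\begin{pmatrix}S\\ I_k\end{pmatrix}.$$

A cell $C$ *has slope* $S_C$ if its direction space is the column space of $[S_C]$. We call the program *transversal* if every $k$-dimensional cell has a slope.

We recall some standard facts [1]. On the relative interior of a cell $C$, the subdifferential of $u$ is a fixed polyhedron $C^*$. The direction spaces of $C$ and $C^*$ are orthogonal complements. Every $w\in\mathbb R^d$ has a unique decomposition

$$w=(y,z)+(-\lambda,\pi),\qquad(-\lambda,\pi)\in\partial u(y,z),$$

and the map $\rho(w)=(y,z)$ is 1-Lipschitz. The open sets $W_C=\operatorname{ri}C+\operatorname{ri}C^*$ are disjoint and cover $\mathbb R^d$ up to a null set. On $W_C$, the derivative $D\rho$ is the orthogonal projection onto the direction space of $C$.

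Define $\Theta(w)=(\lambda,z)$. If $w_1$ denotes the first $m$ coordinates of $w$, then $\rho(w)=\Theta(w)+(w_1,0)$, so $\Theta$ is 2-Lipschitz. For $(\lambda,z)\in\Omega$, the definitions give

$$\Theta^{-1}(\lambda,z)=\{(y-\lambda,z+\pi):\ y\text{ minimizes }y'\mapsto u(y',z)+\lambda\cdot y',\ \ \pi\in\partial_zV(\lambda,z)\}.\tag{1}$$

This set is nonempty, and each such $y$ is a supergradient of $V(\cdot,z)$ at $\lambda$.

**THEOREM 1.** *If $C$ has slope $S_C$, then $\Theta$ maps $W_C$ affinely onto a product $\Lambda_C\times Z_C$ of open sets, dividing volumes by $\det(I+S_C^\top S_C)$. Within $\Omega$, these products are disjoint and cover all but a null set.*

*Let $(\lambda,z)\in\Omega\cap(\Lambda_C\times Z_C)$ and let $x$ solve the scalarized program. Then $(\bar f(x),z)\in C$, and $x$ is a strongly proper optimum with an associated dual solution. For every associated dual solution $(T,G)$, the matrix $-GE$ is the derivative of the optimal objective vector with respect to $z$, and its last $m$ rows form $S_C$.*

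PROOF. On $C$, $y=y(z)$ is affine with derivative $S_C$. On $C^*$, $\pi$ is an affine function of $\lambda$ with derivative $S_C^\top$. Thus $\Theta(W_C)$ is a product, and the inverse map has derivative

$$\begin{pmatrix}-I&S_C\\S_C^\top&I\end{pmatrix}.$$

This gives the volume factor.

On $\Lambda_C\times Z_C$ we have $V(\lambda,z)=(1,\lambda)\cdot\hat f(z)$, where $\hat f(z)=(u(y(z),z),y(z))$ is affine. Hence $V$ is differentiable there, the set (1) is a single point, and the products are disjoint. If $C$ has no slope, then either its projection on the $z$-space has empty interior or $\dim C^*<m$. In both cases $\Theta(C+C^*)$ is null. Since $\Theta$ is Lipschitz and its range contains $\Omega$, the covering assertion follows.

The affine function $\lambda'\mapsto(1,\lambda')\cdot f(x)$ majorizes $V(\cdot,z)$ and touches it at $\lambda$, so $f(x)=\hat f(z)$. Choose affinely independent $\lambda^0,\dots,\lambda^m\in\Lambda_C\cap\Omega_1$, and let $T$ have rows $(1,\lambda^i)$. Then $x$ is a strongly proper $T$-optimum. Taking as rows of $TG$ optimal multipliers of the corresponding scalar programs gives an associated dual solution.

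Finally, any associated pair $(T,G)$ satisfies $T\hat f(z')\ge-TG(z_0+Ez')$ for $z'$ near $z$, with equality at $z$. Both sides are affine, so $D\hat f=-GE$. ∎

The last assertion is the finite case of the sensitivity formula of [4]. The next result shows that transversality holds for almost every constraint matrix, whatever the other data.

**THEOREM 2.** *A finite program with $N$ variables is transversal in each of the following cases.*

*(a) Every square submatrix of $g$ is nonsingular.*

*(b) The constraints consist of $x\ge0$, possibly some upper bounds on the variables that do not depend on $z$, and $r\le N$ equations whose coefficient matrix in $x$ has no singular $r\times r$ submatrix.*

PROOF. A $k$-dimensional cell $C$ is the image under $\tau(x,z)=(\bar f(x),z)$ of a face of $\{(x,z):x\in F_z\}$. Inside this face choose a minimal face $\mathcal P$ whose image has dimension $k$.

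The map $\tau$ is injective on $\mathcal P$. Otherwise, since $x\geq 0$ excludes lines in the kernel of $\tau$, every point of $\mathcal P$ could be moved along that kernel into a proper face, contradicting minimality. Hence $\dim\mathcal P=k$, and $N$ linearly independent constraints are active on $\mathcal P$.

Let $(v,0)$ be a direction of $\mathcal P$. In case (a), for some $j$, the vector $v$ is supported on $j$ coordinates and annihilated by $j$ rows of $g$. In case (b), it is supported on at most $r$ coordinates and annihilated by the $r$ equations. In both cases $v=0$. The direction space of $C$ therefore projects injectively on $\mathbb R^k$. ∎

## 3. THE LIMIT OF THE DUAL SOLUTIONS

From now on (P) has arbitrary dimension and satisfies the following hypothesis.

**(H)** On $\Omega$, the scalarized programs have solutions and $V$ is of class $C^2$.

Every solution then has $\bar f(x)=\nabla_\lambda V$ and $f_0(x)=V-\lambda\cdot\nabla_\lambda V$. We write

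$$S=D_z\nabla_\lambda V,\qquad A=-\nabla_\lambda^2V,\qquad B=\nabla_z^2V.$$

The $m\times k$ matrix $S$ is the true sensitivity of the last $m$ objectives at fixed weights. The matrices $A$ and $B$ are positive semidefinite.

An *approximating sequence* on $\Omega$ is a sequence of finite programs, with the same $m$ and $k$, whose value functions $V_n$ are finite on $\Omega$ and converge to $V$ locally uniformly. We do not require any other relation with (P). By Theorem 1, the dual solutions of the $n$-th program define, almost everywhere, its exact sensitivity $S_n(\lambda,z)$. Omitting the first row of $-GE$ loses nothing, since $-(1,\lambda)GE=\nabla_zV_n$ converges to $\nabla_zV$.

Integrals are over $\Omega$ unless otherwise indicated. For a $d\times d$ matrix $J$, let $\Delta(J)$ be the coefficient of $t^k$ in

$$\det\bigl(tJ\operatorname{diag}(A,I_k)+\operatorname{diag}(I_m,B)\bigr).$$

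**THEOREM 3.** *Assume (H). Let $\varphi\in C_c(\Omega)$, and let $J$ be a continuous $d\times d$ matrix function on $\Omega$. Every transversal approximating sequence satisfies*

$$\lim_n\int\varphi\,\det\bigl([S_n-S]^\top J[S_n-S]\bigr)=\int\varphi\,\Delta(J).\tag{2}$$

*If $\varphi\ge0$ and $J$ is symmetric positive semidefinite, then for every approximating sequence the upper limit of the left side is at most the right side.*

PROOF. Put

$$U=\begin{pmatrix}I&S\\0&I\end{pmatrix},\qquad K=U^{-\top}JU^{-1},$$

so that $[S_n-S]^\top J[S_n-S]=[S_n]^\top K[S_n]$. For a $d\times d$ matrix $\Pi$, let $\Phi(K,\Pi)$ be the coefficient of $t^k$ in $\det(I+(tK-I)\Pi)$. By the Cauchy–Binet formula, it is a linear combination of the minors of $\Pi$ and the constant 1, with coefficients polynomial in $K$.

If $\Pi$ is the orthogonal projection onto a subspace of dimension $j$, this determinant is $t^j$ times the determinant of the compression of $K$ to the subspace. Thus $\Phi$ vanishes unless $j=k$. For the column space of $[S']$, it equals

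$$\det([S']^\top K[S'])\big/\det(I+S'^\top S').$$

Let $\rho_n,\Theta_n$ be the maps of Section 2 for the $n$-th program, and consider

$$\mathcal I_n=\int_{\mathbb R^d}\varphi(\Theta_n(w))\,\Phi\bigl(K(\Theta_n(w)),D\rho_n(w)\bigr)\,dw.$$

Only $k$-dimensional cells contribute. By Theorem 1 and a change of variables, the cells with a slope contribute exactly the integral on the left of (2). In the transversal case there are no other contributions. Under the sign assumptions the other contributions are nonnegative. It therefore suffices to prove that $\mathcal I_n\to\int\varphi\,\Delta(J)$.

Define

$$\Xi=(\nabla_\lambda V,z),\qquad \Upsilon=(-\lambda,\nabla_zV),\qquad \Psi=\Xi+\Upsilon,\qquad \Sigma=\operatorname{diag}(-I_m,I_k).$$

Differentiation gives

$$D\Xi\,\Sigma=U\operatorname{diag}(A,I),\qquad D\Upsilon\,\Sigma=U^{-\top}\operatorname{diag}(I,B).\tag{3}$$

The symmetric part of $D\Psi\,\Sigma$ is $\operatorname{diag}(I+A,I+B)$. Since $\Omega$ is convex, $\Psi$ is a $C^1$ diffeomorphism onto an open set $W$, and $|\det D\Psi|=\det(D\Psi\,\Sigma)$.

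The supergradients of $V_n$ in $\lambda$ and its subgradients in $z$ converge locally uniformly to the partial gradients of $V$. This follows by bounding them by difference quotients with a small fixed step. By (1), all points of $\Theta_n^{-1}(\lambda,z)$ tend to $\Psi(\lambda,z)$, locally uniformly on $\Omega$. This has two consequences.

- For large $n$, the functions $\varphi\circ\Theta_n$ vanish outside a fixed compact subset of $W$.
- Since the $\Theta_n$ are 2-Lipschitz, $\Theta_n\to\Psi^{-1}$ locally uniformly on $W$. Hence $\rho_n\to\rho:=\Xi\circ\Psi^{-1}$ locally uniformly.

If uniformly Lipschitz maps converge locally uniformly, every minor of their derivatives converges weak-$*$ in $L^\infty$ to the corresponding minor of the limit [13, Theorem 8.20]. Consequently,

$$\mathcal I_n\to\int\varphi\,\Phi(K,D\rho\circ\Psi)\,|\det D\Psi|.$$

We have $D\rho\,D\Psi=D\Xi$ and $(I-D\rho)D\Psi=D\Upsilon$, so (3) gives

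$$\bigl(I+(tK-I)D\rho\bigr)D\Psi\,\Sigma=U^{-\top}\bigl(tJ\operatorname{diag}(A,I)+\operatorname{diag}(I,B)\bigr).$$

Taking determinants and comparing the coefficients of $t^k$ finishes the proof. ∎

Two choices of $J$ give the mean and the variance of the error. We denote the Frobenius norm by $|\cdot|_F$ and the operator norm by $\|\cdot\|$.

**THEOREM 4.** *Assume (H). Along every transversal approximating sequence, $S_n\to S$ weakly in $L^2_{\rm loc}(\Omega)$. Moreover, for $a\in\mathbb R^m$, $b\in\mathbb R^k$ and $0\le\varphi\in C_c(\Omega)$,*

$$\lim_n\int\varphi\,\bigl(a^\top(S_n-S)b\bigr)^2=\int\varphi\,(a^\top Aa)(b^\top Bb),$$

$$\lim_n\int\varphi\,|S_n-S|_F^2=\int\varphi\,\operatorname{tr}A\,\operatorname{tr}B.\tag{4}$$

*Without transversality, the right sides bound the upper limits of the left sides.*

PROOF. We may suppose $|b|=1$. For $J=\operatorname{diag}(aa^\top,I-bb^\top)$, the determinant in (2) is $(a^\top(S_n-S)b)^2$. The polynomial that defines $\Delta(J)$ is

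$$(1+t\,a^\top Aa)\det\bigl(t(I-bb^\top)+B\bigr).$$

Its second factor has degree at most $k-1$, and the coefficient of $t^{k-1}$ is $b^\top Bb$. This proves the first formula. Summing over coordinate vectors gives (4). Since $J$ is positive semidefinite, the last assertion follows too.

For

$$J=\begin{pmatrix}0&0\\ba^\top&I-bb^\top\end{pmatrix},$$

the determinant in (2) is $a^\top(S_n-S)b$, and $\Delta(J)=0$. Together with the bound (4), this gives the weak convergence. ∎

We can now identify the programs for which the dual solutions converge.

**THEOREM 5.** *Assume (H), and suppose that $B\ne0$ at every point of $\Omega$. A transversal approximating sequence satisfies $S_n\to S$ in $L^2_{\rm loc}(\Omega)$ if and only if all solutions of the scalarized programs of (P), for $(\lambda,z)\in\Omega$, are strongly proper optima. In that case the convergence holds for every approximating sequence.*

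PROOF. By Theorem 4, it suffices to show that the stated condition is equivalent to $A\equiv0$.

If $A\equiv0$, the optimal objective vector does not depend on $\lambda\in\Omega_1$. Affinely independent weights then give a suitable $T$, as in Theorem 1.

Conversely, fix $z$. The value of a strongly proper $T$-optimum is the only optimal objective vector for an open set of weights in $\mathbb R^{m+1}$, namely the combinations of the rows of $T$ with positive coefficients. There are therefore at most countably many such values. The optimal objective vector is continuous on the connected set $\Omega_1$, so it is constant. Hence $A=0$. ∎

## 4. THE SHARP BOUND FOR THE SENSITIVITY ERROR

Throughout this section, (H) holds and $A$ and $B$ are positive definite on $\Omega$. We study the *normalized error*

$$R_n=A^{-1/2}(S_n-S)B^{-1/2}.$$

Let $e_i(J)$ be the $i$-th elementary symmetric function of the eigenvalues of $J$. Put $\Sigma_x=\operatorname{diag}(-I_m,xI_k)$ and $l=\min(m,k)$, and define

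$$Q(x)=e_k(\Sigma_x)=\sum_{r=0}^l(-1)^r\binom mr\binom kr x^{k-r}=x^{k-l}(x+1)^l\,P_l^{(0,|m-k|)}\!\left(\frac{x-1}{x+1}\right).$$

The last equality is the explicit formula for the Jacobi polynomial [14, (4.3.2)]. Hence all zeros of $Q$ are real and nonnegative. We denote the largest by $\gamma^2$, with $\gamma=\gamma(m,k)>0$.

The zeros have sum $mk$, and their squares have sum $m^2k^2-2\binom m2\binom k2\ge m^2k^2/2$. Therefore

$$mk/2\le\gamma^2\le mk.$$

For instance, $\gamma^2=mk$ if $l=1$, and $\gamma(2,2)^2=2+\sqrt3$. As $l\to\infty$, the polynomial $\sum_r\binom mr\binom kr(-s/mk)^r$ tends locally uniformly to $\sum_r(-s)^r/r!^2$. Hurwitz's theorem then gives $\gamma/\sqrt{mk}\to2/j_0=0.83\ldots$, where $j_0$ is the first positive zero of the Bessel function of order zero.

**THEOREM 6.** *Assume (H), with $A,B$ positive definite. Let $0\le\varphi\in C_c(\Omega)$ and $\int\varphi=1$. Every transversal approximating sequence satisfies*

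$$\Bigl(1-\frac1{\sqrt2}\Bigr)mk\le\liminf_n\int\varphi\|R_n\|^2\le\limsup_n\int\varphi\|R_n\|^2\le mk\tag{5}$$

*and, for $0<L<\gamma$,*

$$\liminf_n\int_{\{\|R_n\|>L\}}\varphi\,\|R_n\|^{2k}\ \ge\ \frac12L^{2k}\Bigl(1-\frac{L^2}{\gamma^2}\Bigr)^k.\tag{6}$$

*In particular, $\liminf_n\operatorname{ess\,sup}\|R_n\|\ge\gamma$ on every nonempty open subset of $\Omega$. If the $R_n$ are uniformly bounded, the measure of $\{\|R_n\|>L\}$ has a positive lower limit.*

PROOF. Take $J=\operatorname{diag}(-A^{-1},xB)$ in (2). The determinant on the left is $\det B\,\det(xI-R_n^\top R_n)$, and $\Delta(J)=Q(x)\det B$. Replacing $\varphi$ by $\varphi/\det B$, we obtain

$$\int\varphi\,\det(xI-R_n^\top R_n)\to Q(x)\qquad\text{for every }x.\tag{7}$$

Write $e_i=e_i(R_n^\top R_n)$. Comparing coefficients in (7) gives $\int\varphi e_1\to mk$ and $\int\varphi e_2\to\binom m2\binom k2\le m^2k^2/4$. Since $e_1^2-2e_2\le\|R_n\|^2e_1$, we have

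$$0\le e_1-\|R_n\|^2\le\sqrt{2e_2}.$$

The Cauchy–Schwarz inequality now gives (5).

Next take $x=\gamma^2$ and put $\alpha=(\gamma^2-L^2)^k$. Where $\|R_n\|\le L$, the determinant in (7) is at least $\alpha$. Elsewhere, every eigenvalue of $\gamma^2I-R_n^\top R_n$ has modulus at most $\gamma^2\|R_n\|^2/L^2$. There the determinant is at least

$$-(\gamma\|R_n\|/L)^{2k}\ge\alpha-2(\gamma\|R_n\|/L)^{2k}.$$

Integrating and using $Q(\gamma^2)=0$ proves (6). The last two assertions follow from (6). ∎

The constant $\gamma$ cannot be improved for any program of this kind.

**THEOREM 7.** *Assume (H), with $A,B$ positive definite. Let $\Omega'$ be a product of nonempty open convex sets with compact closure in $\Omega$, and let $L>\gamma$. There is a transversal approximating sequence on $\Omega'$ such that:*

*(i) all the $S_n$ take their values in one finite set of matrices, so the $R_n$ are uniformly bounded;*

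*(ii) the measure of $\{(\lambda,z)\in\Omega':\|R_n\|>L\}$ tends to zero.*

We need four lemmas. The plan is to deform $u$ slightly, so that almost all of its domain consists of regions where the cells of a suitable lattice have acceptable slopes. The first lemma uses a trace vector in the sense of [11].

**LEMMA 8.** *Let $J$ be a symmetric form on a Euclidean space of dimension $s$. Suppose that $0<j<s$ and $e_1(J),\dots,e_j(J)>0$. There is a unit vector $v$ with $J(v,v)>0$ and the following properties. The restriction $J'$ of $J$ to $v^\perp$ has $e_1,\dots,e_j>0$. The Schur complement $J''$ of $J(v,v)$, as a form on $v^\perp$, has $e_1,\dots,e_{j-1}>0$.*

PROOF. Let all coordinates of $v$ in an orthonormal eigenbasis equal $s^{-1/2}$. Then $J(v,v)=e_1(J)/s>0$. If $\mu_1,\dots,\mu_s$ are the eigenvalues of $J$, then

$$\det(I+tJ')=v^\top\operatorname{adj}(I+tJ)\,v=\frac1s\sum_a\prod_{b\ne a}(1+t\mu_b).$$

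Hence $e_i(J')=(1-i/s)e_i(J)$.

In an orthonormal basis containing $v$, the principal minors of order $i$ that avoid $v$ add up to $e_i(J')$. The others add up to $J(v,v)e_{i-1}(J'')$. Thus

$$J(v,v)\,e_{i-1}(J'')=\frac is\,e_i(J),$$

and the lemma follows. ∎

Let $\mathcal G$ be the finite family of $k$-dimensional subspaces of $\mathbb R^d$ spanned by integer vectors of length at most $10\sqrt d$. For symmetric matrices $H$ and $J$, we call a matrix $M$ *adapted to* $(H,J)$ if

$$\tfrac12I<M^\top HM<2I\qquad\text{and}\qquad J\text{ is positive definite on }M\Gamma\text{ for every }\Gamma\in\mathcal G.$$

This is an open condition on $(M,H,J)$.

A *splitting tree* is a finite binary tree of positive definite matrices in which the two children of each inner node differ by a matrix of rank one, and the node lies strictly between them.

**LEMMA 9.** *Let $H$ be positive definite and $J$ symmetric, with $e_i(H^{-1}J)>0$ for $1\le i\le k$. There is a splitting tree with root $H$ such that every leaf $H'$ admits a matrix adapted to $(H',J)$.*

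PROOF. After a linear change of coordinates, $H=I$. We first build a tree of orthogonal decompositions $\mathbb R^d=Y_-\oplus Y_0\oplus Y_+$ with the following properties, where $j=k-\dim Y_-$.

- We have $0\le j\le\dim Y_0$, and $J$ is positive definite on $Y_-$.
- The Schur complement $\tilde J$ of $J|_{Y_-}$ in $J|_{Y_-\oplus Y_0}$, a form on $Y_0$, has $e_1,\dots,e_j>0$.

At the root, $Y_0=\mathbb R^d$. If $0<j<\dim Y_0$, apply Lemma 8 to $\tilde J$. The two children are obtained by moving the direction $v$ from $Y_0$ to $Y_+$ and to $Y_-$. Their Schur complements are $\tilde J'$ and $\tilde J''$, so the properties persist.

At a leaf with $j=0$, put $Y=Y_-$. At any other leaf $j=\dim Y_0$, so $\tilde J$ is positive definite, and we put $Y=Y_-\oplus Y_0$. In both cases $\dim Y=k$ and $J$ is positive definite on $Y$.

For $0<\eta<1$, attach to each decomposition the matrix $H_\eta$ that equals $\eta$ on $Y_-$, $1$ on $Y_0$ and $\eta^{-1}$ on $Y_+$. The children of a node differ from it by $(\eta-1)vv^\top$ and $(\eta^{-1}-1)vv^\top$. We therefore have a splitting tree with root $I$.

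For each leaf, choose an orthogonal matrix $O$ such that every $O\Gamma$, $\Gamma\in\mathcal G$, is the graph of a linear map $\ell_\Gamma:Y\to Y^\perp$. Almost every $O$ has this property. Put $M=H_\eta^{-1/2}O$. Then $M^\top H_\eta M=I$, and $M\Gamma$ is the graph of $H_\eta^{-1/2}\ell_\Gamma H_\eta^{1/2}$. For both kinds of leaf, this map has norm at most $\sqrt\eta\,\|\ell_\Gamma\|$. Thus $M\Gamma\to Y$ as $\eta\to0$, and one small $\eta$ works for all leaves. ∎

The next lemma is the usual realization of a laminate (compare [10]), written for Hessians.

**LEMMA 10.** *Given a splitting tree with root $H$, a bounded open set $\mathcal D\subset\mathbb R^d$ and $\delta>0$, there is $\chi\in C_c^\infty(\mathcal D)$ with $|\chi|<\delta$ and the following properties. The matrix $H+D^2\chi$ is everywhere within $\delta$ of the convex hull of the leaves. There are disjoint open subsets of $\mathcal D$, one for each leaf, that cover all but a set of measure less than $\delta$, and on each of them $H+D^2\chi$ equals the corresponding leaf.*

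PROOF. For a tree with one node take $\chi=0$. Otherwise write the children of the root as $H+s_\pm vv^\top$, with $s_-<0<s_+$.

Mollify a periodic step function with values $s_\pm$ and mean zero, and integrate twice. This gives a smooth periodic $\beta$ such that $s_-\le\beta''\le s_+$, and $\beta''$ equals $s_-$ or $s_+$ on open intervals that fill almost all of a period. Choose $\theta\in C_c^\infty(\mathcal D)$, $0\le\theta\le1$, equal to 1 on an open set of almost full measure. Put

$$\chi_1(\xi)=\varepsilon^2\theta(\xi)\,\beta(v\cdot\xi/\varepsilon).$$

As $\varepsilon\to0$, both $\chi_1$ and $D^2\chi_1-\theta\beta''(v\cdot\xi/\varepsilon)vv^\top$ tend uniformly to zero. Moreover, $H+D^2\chi_1$ equals the two children on two open sets whose complement in $\mathcal D$ is as small as we wish. Apply induction on the depth in these two sets, with smaller tolerances, and add the resulting functions to $\chi_1$. ∎

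For a convex function $\psi$ and a finite set $\mathcal N$ of *nodes* in its domain, let $\psi_{\mathcal N}$ be the largest convex function that does not exceed $\psi$ on $\mathcal N$. It is polyhedral and $\psi_{\mathcal N}\ge\psi$.

**LEMMA 11.** *Let $c\ge1$ and $\kappa>0$. Suppose that, on the closed ball with centre $\xi$ and radius $5c\kappa$, $\psi$ is $C^2$ with $c^{-1}I\le D^2\psi\le cI$. Suppose also that every closed ball of radius $\kappa$ inside it contains a node. Then $\psi_{\mathcal N}(\xi)\le\psi(\xi)+2c\kappa^2$. Every cell of $\psi_{\mathcal N}$ containing $\xi$ is the convex hull of nodes at distance less than $5c\kappa$ from $\xi$.*

PROOF. For each unit vector $e$, the ball with centre $\xi-\kappa e$ and radius $\kappa$ contains a node $\nu$. This node satisfies $e\cdot(\nu-\xi)\le0$ and $|\nu-\xi|\le2\kappa$. By separation, $\xi$ is a convex combination of nodes within $2\kappa$ of it. Taylor's formula gives the first assertion.

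Let a cell containing $\xi$ be defined by an affine minorant $\ell$, and put $q=\psi-\ell$. Then $q(\xi)\le0$, $q\ge0$ on $\mathcal N$, and the cell is the convex hull of the nodes where $q=0$.

Suppose that one of these nodes is at distance at least $5c\kappa$ from $\xi$. Then $q\le0$ on a segment of length $5c\kappa$ starting at $\xi$. At its midpoint $\mu$, strong convexity gives $q(\mu)\le-25c\kappa^2/8$. As above, there is a node $\nu$ with $|\nu-\mu|\le2\kappa$ and $\nabla q(\mu)\cdot(\nu-\mu)\le0$. Hence $q(\nu)\le q(\mu)+2c\kappa^2<0$, a contradiction. ∎

PROOF OF THEOREM 7.

*Step 1: the two forms.* Since $A$ is positive definite, $\Xi=(\nabla_\lambda V,z)$ is a $C^1$ diffeomorphism of $\Omega$ onto an open set $\mathcal D$. By (H), $u\circ\Xi=V-\lambda\cdot\nabla_\lambda V$. Thus $\nabla u=\Upsilon\circ\Xi^{-1}$, and $u$ is $C^2$ on $\mathcal D$. We regard

$$H=U^{-\top}\operatorname{diag}(A^{-1},B)\,U^{-1},\qquad J=U^{-\top}\operatorname{diag}(-A^{-1},L^2B)\,U^{-1}$$

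as functions on $\mathcal D$. By (3), $H=D^2u$. For every $m\times k$ matrix $S'$,

$$[S']^\top J[S']\text{ is positive definite}\iff\|A^{-1/2}(S'-S)B^{-1/2}\|<L.\tag{8}$$

The matrix $H^{-1}J$ is similar to $\Sigma_{L^2}$. We claim that $e_i(\Sigma_x)>0$ for all $1\le i\le k$ and $x>\gamma^2$. The set of $x>\gamma^2$ for which these $k$ inequalities hold is open and contains all large $x$. On this set, Newton's inequalities for real numbers give

$$\Bigl(e_i(\Sigma_x)\Big/\tbinom di\Bigr)^{k}\ge\Bigl(Q(x)\Big/\tbinom dk\Bigr)^{i}.$$

Since $Q>0$ on $(\gamma^2,\infty)$, the set is also closed in that interval. This proves the claim, so Lemma 9 applies at every point of $\mathcal D$.

*Step 2: choices independent of $n$.* Take $r>0$ such that the open $3r$-neighbourhood $\mathcal D'$ of $\Xi(\overline{\Omega'})$ has compact closure in $\mathcal D$. Fix a $d\times d$ matrix $M_0$ whose entries are algebraically independent over $\mathbb Q$.

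For each $\xi_0\in\overline{\mathcal D'}$, take a tree for $(H(\xi_0),J(\xi_0))$ from Lemma 9. By openness, we may choose its adapted matrices in the dense set $M_0\,GL_d(\mathbb Q)$. Choose $\sigma>0$ such that all matrices of the tree are at least $4\sigma I$, and each adapted matrix remains adapted when its leaf and $J(\xi_0)$ move by at most $2\sigma$. Choose a ball about $\xi_0$ on which $H$ and $J$ differ from their values at $\xi_0$ by less than $\sigma$.

Finitely many of these balls cover $\overline{\mathcal D'}$. Let $\sigma_0$ be the least of their numbers $\sigma$. Divide $\mathcal D'$, up to a null set, into finitely many disjoint open pieces, each contained in one of the balls.

Only finitely many adapted matrices $M$ occur. Hence there are lattices $\mathcal L_-\subset\mathcal L_+\subset M_0\mathbb Q^d$ such that $\mathcal L_-\subset M\mathbb Z^d\subset\mathcal L_+$ for all of them. Let $\kappa_0$ be the covering radius of $\mathcal L_-$.

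*Step 3: the deformation.* Let $0<\delta<\sigma_0$. Apply Lemma 10 in each piece, with the tree of its ball and a sufficiently small tolerance. Adding the resulting functions to $u$ gives a function $\psi$ with the following properties.

- We have $|\psi-u|<\delta$, and $\psi=u$ outside a compact subset of $\mathcal D'$.
- On $\mathcal D'$, both $D^2\psi$ and $D^2u$ lie between $c^{-1}I$ and $cI$, where $c\geq 1$ does not depend on $\delta$.
- Finitely many disjoint open sets $\mathcal W_i$ cover all of $\mathcal D'$ but a set of measure less than $\delta$. Each has one of our matrices, $M_i$, which is adapted to $(D^2\psi(\xi),J')$ whenever $\xi\in\mathcal W_i$ and $J'$ is symmetric with $\|J'-J(\xi)\|\le\sigma_0$.

On the convex set of points of $\mathbb R^m\times\Omega_2$ where $u$ is finite, $\psi$ is locally convex. It is therefore convex.

*Step 4: the finite programs.* For $h>0$, let $\mathcal N$ consist of the points of $hM_i\mathbb Z^d$ in each $\mathcal W_i$, together with the points of $h\mathcal L_+$ in the rest of $\mathcal D'$. Then $h\mathcal L_-\cap\mathcal D'\subset\mathcal N\subset h\mathcal L_+$. Writing $\nu=(y_\nu,z_\nu)$, consider the program

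$$\min\Bigl(\sum_{\nu\in\mathcal N}x_\nu\psi(\nu),\ \sum_{\nu\in\mathcal N} x_\nu y_\nu\Bigr),\qquad x\ge0,\quad\sum x_\nu=1,\quad\sum x_\nu z_\nu=z.\tag{9}$$

Its function $u$ is $\psi_{\mathcal N}$. The direction space of a $k$-dimensional cell is the column space of $M_0Y$, for a rational $d\times k$ matrix $Y$ of rank $k$. The determinant of the last $k$ rows of $M_0Y$ is a nonzero rational polynomial in the entries of $M_0$, so it does not vanish. Hence (9) is transversal.

*Step 5: convergence and assertion (i).* Let $(\lambda,z)\in\Omega'$ and $\xi^*=\Xi(\lambda,z)=(y^*,z)$. By convexity and the Hessian bound,

$$u(y,z)+\lambda\cdot y\ge V(\lambda,z)+\frac{\min(|y-y^*|,r)^2}{2c}.$$

For small $\delta$, it follows that $\psi(y,z)+\lambda\cdot y$ has a unique minimizer $y^\psi$. The point $\xi^\psi=(y^\psi,z)$ satisfies $|\xi^\psi-\xi^*|\le2\sqrt{c\delta}<r$, and the same growth estimate holds for $\psi$ about $y^\psi$.

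For small $h$, apply Lemma 11 at $\xi^\psi$ with $\kappa=\kappa_0h$. Together with $\psi_{\mathcal N}\ge\psi$, it shows that the scalarized value of (9) differs from $V(\lambda,z)$ by at most $\delta+2c\kappa_0^2h^2$. It also shows that every optimal point $\xi^h=(y^h,z)$ satisfies

$$|\xi^h-\xi^\psi|\le2c\kappa_0h.$$

These estimates are uniform on $\Omega'$.

By Theorem 1, the sensitivity of (9) is almost everywhere the slope of a cell containing $\xi^h$. By Lemma 11 at $\xi^h$, its direction space is spanned by vectors of $\mathcal L_+$ of length at most $10c\kappa_0$. There are finitely many such spaces, and they do not depend on $\delta$ or $h$. This gives (i).

*Step 6: assertion (ii).* Choose compact sets $\mathcal K_i\subset\mathcal W_i$ covering all of $\mathcal D'$ but a set of measure less than $2\delta$. The pair $(\lambda,z)$ is recovered from $\xi^\psi$ by the map $(y,z)\mapsto(-\nabla_y\psi(y,z),z)$, whose Jacobian determinant has modulus at most $c^m$. Hence $\xi^\psi\in\bigcup\mathcal K_i$ except for a set of pairs of measure at most $2c^m\delta$.

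Suppose that $\xi^\psi\in\mathcal K_i$ and that $h$ is small in terms of $\delta$. In the coordinates $M_i^{-1}\xi$, the nodes in $\mathcal W_i$ are the points of $h\mathbb Z^d$, and the Hessian of $\psi$ lies between $I/2$ and $2I$. Lemma 11 applies at $\xi^h$ with the constants $2$ and $h\sqrt d/2$. It shows that the direction space of our cell is $M_i\Gamma$ for some $\Gamma\in\mathcal G$.

For small $\delta$, uniform continuity gives $\|J(\xi^*)-J(\xi^\psi)\|\le\sigma_0$. Therefore $J(\xi^*)$ is positive definite on $M_i\Gamma$. By (8), the normalized error at $(\lambda,z)$ is less than $L$.

It remains to take $\delta_n\to0$ and then $h_n\to0$ sufficiently fast. ∎

Theorems 6 and 7 also describe $\gamma$ through integral norms. For $1\le q<\infty$, let $c_q$ be the infimum, over transversal approximating sequences on $\Omega'$, of

$$\liminf_n\Bigl(\frac1{|\Omega'|}\int_{\Omega'}\|R_n\|^q\Bigr)^{1/q}.$$

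Theorem 7 gives $c_q\le\gamma$. For $q\ge2k$ and $L<\gamma$, inequality (6) with $\varphi\le2/|\Omega'|$ gives $c_q^q\ge\frac14L^q(1-L^2/\gamma^2)^k$. Hence $c_q\to\gamma$ as $q\to\infty$.

## 5. TWO EXAMPLES

The first example is a program for which every discretization by step functions fails. Let $X=L^2([0,1]^2)$ and consider

$$\min\Bigl(\iint s\,x(s,t)\,ds\,dt,\ \iint t\,x(s,t)\,ds\,dt\Bigr),\qquad0\le x\le1,\quad\iint x=z.$$

On $\Omega=(1/2,2)\times(0,1/4)$, the scalarized solution is the indicator of the triangle $s+\lambda t\le\sqrt{2\lambda z}$. Therefore

$$V=\frac{2\sqrt2}{3}\lambda^{1/2}z^{3/2},\qquad S=\sqrt{\frac z{2\lambda}},\qquad AB=\frac{S^2}3.$$

Restrict $x$ to be constant on the pieces of a finite partition of the square into sets of positive measure, and let the largest diameter tend to zero. Averaging the solution over the pieces shows that $V_n\to V$ uniformly. These programs are transversal by Theorem 2(b), with $r=1$. Theorem 4 gives

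$$\int\varphi\Bigl(\frac{S_n}S-1\Bigr)^2\to\frac13\int\varphi.$$

Thus the relative error has limiting root mean square $1/\sqrt3$, about 58 per cent, however the partitions are chosen.

The second example tests our hypotheses. Let $X$ be the space of finite signed measures on the closed ball of radius $d^2$ in $\mathbb R^d$, whose points we write as $\xi=(y,z')$. Consider

$$\min\Bigl(\frac12\int|\xi|^2dx,\ \int y\,dx\Bigr),\qquad x\ge0,\quad\int dx=1,\quad\int z'\,dx=z.$$

On $\Omega=(0,1)^d$ we have $V=(|z|^2-|\lambda|^2)/2$. Hence $S=0$, $A=I$, $B=I$ and $R_n=S_n$.

For orthogonal matrices $O_n$, restrict $x$ to the nodes $O_n(n^{-1}\mathbb Z^d\cap[-d,d]^d)$. This gives an approximating sequence. In the rotated coordinates, its function $u$ is a sum of one-dimensional interpolants, so its cells are the faces of the small cubes. The direction spaces of the $k$-dimensional cells are spanned by $k$ columns of $O_n$. The program is transversal exactly when the last $k$ rows of $O_n$ have no vanishing $k\times k$ minor.

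If $O_n=I$, the only slope is zero and $S_n=S$. Transversality therefore cannot be omitted from the lower bounds.

Now let $O_n\to I$ through transversal choices. The cells spanned by the last $k$ columns have slopes tending to zero. For large $n$, only interior cells are relevant on $\Omega$. Every other interior $k$-dimensional cell has $|Z_C|=o(n^{-k})$ and $|\Lambda_C|\le n^{-m}$, and the number of cells is at most a constant times $n^d$. Thus $S_n\to0$ in measure. By (4), $S_n\to0$ in $L^q_{\rm loc}$ for every $q<2$, while $\int\varphi|S_n|_F^2\to mk\int\varphi$. The exponent two is therefore the exact threshold for nonconvergence.

If $m=1$, choose $O_n$ with all entries of its first row equal to $d^{-1/2}$. If $k=1$, make this choice for its last row. Every slope then has norm exactly $\sqrt{mk}=\gamma$, so the bound is attained without an exceptional set.

Cubic grids do not suffice in general. If all slopes have norm at most $\gamma$, then every $k\times k$ principal submatrix of $O_n^\top\Sigma_{\gamma^2}O_n$ is positive semidefinite. All these submatrices are singular, because their determinants add up to $Q(\gamma^2)=0$. By [9, Theorem 2.3], an invertible symmetric matrix with these properties has only one negative eigenvalue when $2<k<d-1$ or $(d,k)=(4,2)$. Our matrix has $m\ge2$ negative eigenvalues in those cases, so no cubic grid attains $\gamma$.

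Theorem 7 approaches $\gamma$ for all $m$ and $k$, but it allows an exceptional set of vanishing measure on which the errors are only bounded. We do not know whether that set can be removed when $m,k\ge2$.
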